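# A Row-and-Column Proof of the Auction Guarantee for Multi-robot Generalized Task Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*— Luo, Chakraborty and Sycara analyzed an auction for the multi-robot generalized assignment problem in which each robot bids using an α-approximate knapsack algorithm. Their main result is that the auction reaches an α-approximate equilibrium, and that every such equilibrium is within a factor $1+\alpha$ of the optimum. We give a short, self-contained proof for all $\alpha\ge1$ and all nonnegative payoffs, resource requirements and budgets. The approximation bound comes from summing one inequality about the rows and columns of the matrix of earned payoffs. It needs no case distinction, induction or submodular reformulation. For termination we specify that a robot keeps its tasks when there is a tie, since arbitrary tie-breaking can cycle. The proof also covers the message passing version on a connected network.**

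## I. INTRODUCTION

A team of robots must often divide tasks whose payoff and cost depend on who performs them. When each robot has a limited budget, such as a battery charge, finding the most profitable division is the multi-robot generalized assignment problem (MR-GAP). The problem is NP-hard, and a team in the field may have no central planner. Distributed approximation algorithms are therefore of interest.

Luo, Chakraborty and Sycara [1] proposed an auction in which robots repeatedly solve knapsack problems against the current task prices. They showed that it converges to an α-approximate equilibrium, and that every such equilibrium, however it was reached, has approximation ratio $1+\alpha$.

In this paper we give a simpler proof. Record an assignment as a matrix of earned payoffs, with a row for each robot and a column for each task. At an α-approximate equilibrium,

> the payoff of any bundle a robot can afford is at most α times the sum of that robot's row, plus the sum of that bundle's columns.

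The bundles of an optimal assignment use each row once and each column at most once. So the optimum is at most $\alpha+1$ times the sum of the matrix.

We prove this statement, termination under the tie rule above, and tightness, without assuming any lemma of [1]. The algorithm and its guarantee are due to [1], and the underlying charging idea is classical. The contribution is a shorter argument.

## II. RELATED WORK

Centralized algorithms for generalized assignment include a 2-approximation by LP rounding [2], [3]. Fleischer, Goemans, Mirrokni and Sviridenko [4] improved the ratio to $e/(e-1)+\varepsilon$. They also obtained ratio $1+\alpha+\varepsilon$ by a local search that repacks one bin at a time using marginal values. That move is essentially the one studied here, and their analysis is the closest predecessor of [1].

Cohen, Katzir and Raz [5] obtained ratio $1+\alpha$ in a single pass, using the local ratio technique. Goundan and Schulz [6] derived such bounds from the locally greedy algorithm for submodular maximization [7], equipped with an approximate oracle. These single-pass results concern the first round of the auction, rather than an arbitrary equilibrium.

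The idea of testing each player against its part of an optimum and adding the resulting inequalities comes from the study of the price of anarchy. It appears in Vetta's analysis of valid utility games [8] and was made systematic by Roughgarden [9]. Our proof follows this pattern. The shortest related proof we know is that of de Jong and Uetz [10, Theorem 1], which gives $1+\alpha$ when a task has the same payoff for every player. Section V compares these arguments with ours.

## III. PROBLEM FORMULATION

There are robots $r_1,\dots,r_{n_r}$ and tasks $t_1,\dots,t_{n_t}$. Robot $r_i$ has budget $N_i\ge0$. Performing $t_j$ costs it $w_{ij}\ge0$ and earns $a_{ij}\ge0$.

A set $S$ of task indices is *feasible for $r_i$* if $\sum_{j\in S}w_{ij}\le N_i$. An *assignment* $J=(J_1,\dots,J_{n_r})$ consists of pairwise disjoint sets, with $J_i$ feasible for $r_i$. The goal is to maximize

$$F(J)=\sum_i\sum_{j\in J_i}a_{ij}.$$

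We write OPT for the maximum and fix $\alpha\ge1$.

## IV. ALGORITHM DESIGN AND PERFORMANCE ANALYSIS

We first recall the notion of equilibrium from [1] and express it in matrix terms. We then state the auction, prove convergence and the approximation ratio, and remove the shared memory.

### A. Preliminary Concepts

*Definition 1:* For $S$ feasible for $r_i$, let $G_i(J,S)$ be obtained from $J$ by replacing $J_i$ with $S$ and removing the tasks of $S$ from all other robots. This is again an assignment, because the other robots only lose tasks. Put

$$H_i(J,S)=F(G_i(J,S))-F(G_i(J,\emptyset)).$$

*Definition 2:* An assignment $J$ is an *α-approximate equilibrium* if $H_i(J,S)\le\alpha H_i(J,J_i)$ for every $i$ and every $S$ feasible for $r_i$.

The *matrix of $J$* has entry $a_{ij}$ in position $(i,j)$ if $j\in J_i$, and $0$ otherwise. Let $\rho_i$ denote its row sums and $p_j$ its column sums, so that

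$$\sum_i\rho_i=F(J)=\sum_jp_j. \tag{1}$$

Let $p_j^{-i}\le p_j$ be the sum of column $j$ after row $i$ is erased. Erasing row $i$ gives the matrix of $G_i(J,\emptyset)$. To pass from there to $G_i(J,S)$, erase each column $j\in S$ and write $a_{ij}$ in position $(i,j)$. Hence

$$H_i(J,S)=\sum_{j\in S}\bigl(a_{ij}-p_j^{-i}\bigr),\qquad H_i(J,J_i)=\rho_i. \tag{2}$$

The second equality holds because choosing $S=J_i$ just restores row $i$.

### B. Auction-based Decentralized Algorithm

The auction starts from the empty assignment. A shared memory holds a price $\pi_j$ for each task, initially $0$. Robot $r_i$ remembers the set $B_i$ on which it last bid, initially empty. In each *round* the robots take one turn each, in a fixed order. The auction stops after a round that leaves the prices unchanged.

**Algorithm 1** (one turn of robot $r_i$, after [1])

1. Let $K=\{j\in B_i:\pi_j=a_{ij}\}$. Set $\pi_j=0$ for $j\in K$.
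2. Let $v_j=a_{ij}-\pi_j$, and write $v(T)=\sum_{j\in T}v_j$. Run an α-approximate knapsack algorithm on the tasks with $v_j>0$, obtaining a feasible set $S$.
3. If $v(S)\le v(K)$, replace $S$ by $K$.
4. Set $B_i=S$, and set $\pi_j=a_{ij}$ for $j\in S$. The assignment $J$ becomes $G_i(J,S)$.

Dropping tasks of nonpositive value from a feasible set keeps it feasible and does not lower its value. Step 3 does not lower $v(S)$. So the final set $S$ satisfies

$$v(T)\le\alpha\,v(S)\quad\text{for every }T\text{ feasible for }r_i. \tag{3}$$

*Remark 1 (ties):* A comparison like Step 3 is introduced for $\alpha>1$ in the convergence proof of [1], with ties unspecified. We apply it for every α and resolve ties in favor of the tasks already held. Some such convention is necessary. With one robot that can afford either of two identical profitable tasks but not both, an exact solver could alternate between them forever. Theorem 2 does not depend on this convention.

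### C. Performance Analysis

We first check that the stored prices describe the assignment correctly. This is needed only for statements about the algorithm, and not for Theorem 2.

*Lemma 1:* Between turns, $\pi_j=p_j$ for all $j$. During a turn of $r_i$, we have $K=J_i$ and $v(\cdot)=H_i(J,\cdot)$.

*Proof:* Initially $\pi=p=0$. Suppose the claims hold up to a turn of $r_i$. Every $j\in J_i$ lies in $B_i$ and has price $a_{ij}$. Every $j\in B_i\setminus J_i$ has been taken from $r_i$ since its last turn. Each takeover strictly raises the price, and no robot that took $j$ has yet had another turn in which to reset it. So $\pi_j>a_{ij}$ for these tasks, and $K=J_i$.

Step 1 therefore produces the prices $p_j^{-i}$, which gives $v(\cdot)=H_i(J,\cdot)$ by (2). Step 4 produces the column sums of $G_i(J,S)$. ■

*Theorem 1:* The auction, with the tie rule of Step 3, stops after finitely many rounds at an α-approximate equilibrium.

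*Proof:* A turn changes $F=\sum_j\pi_j$ by $H_i(J,S)-H_i(J,J_i)=v(S)-v(K)$. By Step 3, it either leaves the assignment unchanged or strictly increases $F$. Thus a round leaves the prices unchanged exactly when none of its turns changes the assignment. Such a round must occur, since there are finitely many assignments. In that round every robot chooses $S=J_i$, and (3) is the equilibrium condition. ■

If every strict increase of $F$ is at least $\delta>0$, the same proof bounds the number of rounds by $1+\mathrm{OPT}/\delta$. Each round makes $n_r$ knapsack calls, which gives the running time stated in [1].

*Theorem 2:* With nonnegative payoffs, every α-approximate equilibrium $J$ satisfies $\mathrm{OPT}\le(1+\alpha)F(J)$.

*Proof:* Let $O$ be an optimal assignment. By (2) and the equilibrium condition, for every $i$,

$$\sum_{j\in O_i}(a_{ij}-p_j)\;\le\;H_i(J,O_i)\;\le\;\alpha\rho_i. \tag{4}$$

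Sum over $i$. The sets $O_i$ are disjoint and $p_j\ge0$, so (1) gives $\mathrm{OPT}-F(J)\le\alpha F(J)$. ■

Theorems 1 and 2 together are the main result of [1]. The example given there, with its small parameter set to zero, shows that the ratio is tight.

*Example 1:* Take two robots and two tasks, with all costs and budgets equal to $1$. Let $a_{11}=a_{21}=1$, $a_{12}=\alpha$ and $a_{22}=0$. For $J=(\{1\},\emptyset)$ we have $H_1(J,\{1\})=1$ and $H_1(J,\{2\})=\alpha$, while $H_2(J,\cdot)=0$. So $J$ is an α-approximate equilibrium of payoff $1$. The assignment $(\{2\},\{1\})$ has payoff $1+\alpha$.

*Remark 2 (one round):* The same sum recovers the single-pass guarantee of [5]. Let $J$ be the assignment after the first round, with column sums $p_j$. Let $g_i$ be the increase in $F$ at the first turn of $r_i$, so that $\sum_i g_i=F(J)$. In this round $K$ is always empty and prices never fall. Hence (3) gives

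$$\sum_{j\in O_i}(a_{ij}-p_j)\le\alpha g_i.$$

Summing yields $\mathrm{OPT}\le(1+\alpha)F(J)$. Later turns never decrease $F$, so this bound persists however ties in Step 3 are resolved.

*Remark 3 (other orders):* Theorem 1 uses the fixed order only through Lemma 1, to identify $J_i$. If the holder's identifier is stored with each price, Step 1 can set $K=J_i$ directly. The theorem then holds for any sequence of non-overlapping turns in which every robot keeps appearing, with a round ending once all robots have had a turn.

### D. Distributed Implementation

Suppose that the robots have no shared memory, but exchange messages reliably over a connected network. In the protocol of [1], each robot keeps its own copy of the prices. In each iteration it computes a tentative turn and floods the resulting price vector together with a score. The score is $v(S)$ if $S\ne J_i$, and $0$ otherwise. All robots adopt the proposal with the highest score, breaking ties by identifier, and discard the others.

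The price copies therefore always agree. Each robot can set $K=J_i$, because it sees every adopted proposal, and another robot takes one of its tasks exactly when that task's price rises.

By Step 3, a proposal that changes the assignment has score $v(S)>v(J_i)=\rho_i\ge0$. So whenever some robot proposes a change, a change is adopted and $F$ strictly increases. After finitely many iterations all scores are $0$, and the robots stop. By (3) the assignment is then an α-approximate equilibrium, and Theorem 2 applies.

## V. COMPARISON WITH EARLIER PROOFS

Starting from the definitions, our whole proof of the approximation ratio consists of the identities (1) and (2) and the sum of (4). Table I lists the additional steps that earlier arguments use.

**TABLE I. Earlier arguments for the ratio $1+\alpha$**

| Source | Scope | Steps not needed here |
|---|---|---|
| [1] | All approximate equilibria | Sets of contested tasks and two cases, in eight numbered inequalities |
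| [4] | Local search | Dividing tasks by whether the optimum serves them better |
| [5] | One pass | Payoff decomposition and local ratio induction |
| [6] | Greedy algorithms, in a more general setting | Reformulation as submodular maximization |
| [10] | Approximate equilibria with robot-independent payoffs | Dividing the optimum into currently assigned and unassigned tasks |

The proof in [10] is about as short as ours, but it tests a robot only against unassigned tasks. That test gives no bound for MR-GAP: a single task could be held at payoff $1$ while another robot values it arbitrarily highly.

Inequality (4) tests the entire optimal bundle and allows terms $a_{ij}-p_j$ to be negative. There is then no need to ask who holds a task, or who values it more. This is what removes the divisions into cases.

To our knowledge, this is simpler than the published proofs that cover the full statement. The saving over the shortest related arguments is modest, and it involves no new principle beyond the charging method of [4], [8], [9].

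## VI. SUMMARY

We gave a self-contained proof of the guarantee of Luo, Chakraborty and Sycara for MR-GAP with nonnegative data. When robots keep their tasks on ties, every change increases the total payoff, so the auction stops at an α-approximate equilibrium. At any such equilibrium, the optimum is covered by counting each earned payoff α times through its row and at most once through its column. This gives the tight ratio $1+\alpha$.

## REFERENCES

[1] L. Luo, N. Chakraborty, and K. Sycara, "Distributed algorithm design for multi-robot generalized task assignment problem," in *Proc. IEEE/RSJ IROS*, 2013.

[2] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Mathematical Programming*, vol. 62, pp. 461–474, 1993.

[3] C. Chekuri and S. Khanna, "A PTAS for the multiple knapsack problem," in *Proc. ACM-SIAM SODA*, 2000, pp. 213–222.

[4] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Mathematics of Operations Research*, vol. 36, pp. 416–431, 2011.

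[5] R. Cohen, L. Katzir, and D. Raz, "An efficient approximation for the generalized assignment problem," *Information Processing Letters*, vol. 100, no. 4, pp. 162–166, 2006.

[6] P. R. Goundan and A. S. Schulz, "Revisiting the greedy approach to submodular set function maximization," preprint, Optimization Online, 2007.

[7] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Mathematical Programming Study*, vol. 8, pp. 73–87, 1978.

[8] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *Proc. IEEE FOCS*, 2002.

[9] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, vol. 62, no. 5, 2015.

[10] J. de Jong and M. Uetz, "The quality of equilibria for set packing games," arXiv:1709.10289, 2017.
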